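# A short proof of the Cholesky decomposition of a hyper inverse Wishart matrix

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\Sigma$ be a hyper inverse Wishart matrix on a decomposable graph whose vertices follow a perfect elimination scheme. Roverato (2000) showed that, when the matrix parameter is the identity, the free entries of the Cholesky factor of $\Sigma^{-1}$ are independent normal variables and square roots of chi-squared variables. He also showed that any other matrix parameter is reached by a linear transformation of this factor. We obtain both results, for every real $\delta>0$, from one short argument. The normalising constant in the definition of the distribution gives the Laplace transform of $\Sigma^{-1}$, and a triangular matrix built from the proposed variables produces the same transform. No nonlinear change of variables, hyper-Markov property or classical Bartlett decomposition is used.

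*Some key words:* Bartlett decomposition; Cholesky decomposition; Decomposable graph; Hyper inverse Wishart distribution; Laplace transform.

## 1. Introduction

Dawid & Lauritzen (1993) introduced the hyper inverse Wishart distribution $\mathrm{HIW}_{\mathcal G}(\delta,B)$ as a conjugate prior for the covariance matrix $\Sigma$ of a Gaussian model with decomposable graph $\mathcal G$. Roverato (2000) found the distribution of the triangular factor in $\Sigma^{-1}=\Phi^{\mathrm T}\Phi$. His main result, Theorem 3, extends the Bartlett decomposition to $\mathrm{HIW}_{\mathcal G}(\delta,I)$, and his Theorem 4 carries it to arbitrary $B$. Both are stated for integer $\delta$.

The original proof transports the density twice. The passage from the free entries of $\Sigma$ to those of $\Sigma^{-1}$ uses a Jacobian due to Roverato & Whittaker (1998). The passage to $\Phi$ uses a theorem of Paulsen, Power & Smith (1989) on zero patterns, a second Jacobian and a rearrangement of multivariate gamma functions. For general $B$, the strong hyper-Markov property and the Bartlett decomposition of a Wishart matrix are also needed.

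Later work offers two other routes. The first proceeds clique by clique. Letac & Massam (2007, Theorem 4.4) obtained independent pairs of inverse Wishart and conditionally matrix normal blocks, for a larger family of distributions, and Carvalho, Massam & West (2007) based a sampler on such blocks. This route requires either a change of variables to block regression parameters, or the hyper-Markov property together with the theory of partitioned inverse Wishart matrices. The blocks must then be matched with the rows of $\Phi$ and decomposed in their turn. The second route begins with the density of $\Sigma^{-1}$ (Atay-Kayis & Massam, 2005) or with a density for the Cholesky parameters (Ben-David et al., 2026, Proposition 3.2). The factorisation is then quick, but Jacobians are still required to connect these starting points with the definition of Dawid & Lauritzen.

In this paper the density of $\Sigma$ is never transported. We look only at how it depends on $B$, which is enough to determine the law of $\Sigma^{-1}$. The only calculation with densities is a linear substitution in one row of a triangular matrix. The zero pattern of $\Phi$, the independence of its rows and their distributions then emerge together, for all $B$ at once.

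The ingredients are familiar. The Laplace transform of an exponential family is a ratio of normalising constants, and Letac & Massam (2007, § 4) recorded it for a family containing the law of $\Sigma^{-1}$. Graczyk & Ishi (2014) studied Wishart laws as images under quadratic maps by means of Laplace transforms, and proved a Bartlett decomposition on homogeneous cones. That setting excludes graphs with an induced path on four vertices (Letac & Massam, 2007, Theorem 2.2). For path graphs, Graczyk, Ishi & Mamane (2017) expressed Laplace transforms as products over vertices, using recursive changes of variables. Our contribution is the proof alone: we have not seen these ideas used to derive Roverato's theorems directly from the definition.

Notation and definitions are collected in § 2. The decomposition is proved in § 3, and the change of matrix parameter is deduced in § 4.

## 2. Background

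### 2·1. *Decomposable graphs and Cholesky factors*

Let $\mathcal G=(V,E)$ be a decomposable graph with $V=\{1,\ldots,p\}$, and let $C_1,\ldots,C_k$ be a perfect sequence of its cliques (Lauritzen, 1996, Ch. 2). Put
$$
S_j=C_j\cap(C_1\cup\cdots\cup C_{j-1}),\qquad R_j=C_j\setminus S_j ,
$$
so that $S_1=\emptyset$. That the sequence is perfect means that, for $j\geq 2$, the set $S_j$ lies in some earlier clique.

Let $\mathrm{pa}(i)$ be the set of neighbours $s$ of $i$ with $s>i$, and put $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$ and $\nu_i=|\mathrm{pa}(i)|$. We assume that the numbering is a perfect vertex elimination scheme, that is, every $\mathrm{fa}(i)$ is complete.

Sums over cliques can be rewritten as sums over vertices. If the numbering is derived from the clique sequence, this is the telescoping that underlies equation (A1) of Roverato (2000). A standard Möbius expansion covers every elimination scheme.

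**Lemma 1.** *If $g$ is a real function on the subsets of $V$ with $g(\emptyset)=0$, then*
$$
\sum_{j=1}^k\{g(C_j)-g(S_j)\}=\sum_{i=1}^p\bigl[g\{\mathrm{fa}(i)\}-g\{\mathrm{pa}(i)\}\bigr].
$$

*Proof.* Define $\lambda$ recursively by $g(A)=\sum_{\emptyset\neq W\subseteq A}\lambda(W)$. A subset of $C_j$ lies in $S_j$, for $j\ge2$, exactly when it lies in an earlier clique. Hence the $j$th term on the left is the sum of $\lambda(W)$ over the nonempty sets $W$ for which $C_j$ is the first clique containing $W$. The $i$th term on the right is the sum of $\lambda(W)$ over the complete sets with least element $i$. Both sides therefore count every nonempty complete set once. □

For a matrix $A$ we write $A_{WZ}$ for the submatrix with rows $W$ and columns $Z$, both in increasing order. We abbreviate $A_{WW}$ to $A_W$ and $(A_W)^{-1}$ to $A_W^{-1}$, and set $|A_\emptyset|=1$.

The Cholesky factor of a positive definite matrix $A$ is the unique upper triangular matrix $T$ with positive diagonal such that $A=T^{\mathrm T}T$. It is a continuous function of $A$. For positive definite $B$, we denote the Cholesky factor of $B_W^{-1}$ by $Q_W(B)$.

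### 2·2. *The hyper inverse Wishart distribution*

Fix a real number $\delta>0$. For a positive definite $p\times p$ matrix $B$ and $W\subseteq V$, put
$$
m_W(B)=|B_W|^{(\delta+|W|-1)/2}.
$$
The inverse Wishart distribution $\mathrm{IW}(\delta,B_W)$ has density
$$
f_W(\Sigma_W\mid B)=h_W\,m_W(B)\,|\Sigma_W|^{-(\delta+2|W|)/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma_W^{-1}B_W)\},\tag{1}
$$
where $h_W$ depends only on $\delta$ and $|W|$. We set $f_\emptyset=1$.

The distribution $\mathrm{HIW}_{\mathcal G}(\delta,B)$ is defined by the probability density
$$
f_{\mathcal G}(\Sigma\mid B)=\prod_{j=1}^k\frac{f_{C_j}(\Sigma_{C_j}\mid B)}{f_{S_j}(\Sigma_{S_j}\mid B)}.\tag{2}
$$
Its arguments are the $\sigma_{rs}$ with $r=s$ or $(r,s)\in E$, subject to every $\Sigma_{C_j}$ being positive definite. By definition, the full matrix $\Sigma$ is the positive definite completion of these entries whose inverse is
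$$
K=\Sigma^{-1}=\sum_{j=1}^k\bigl([\Sigma_{C_j}^{-1}]^0-[\Sigma_{S_j}^{-1}]^0\bigr),\tag{3}
$$
where $[\,\cdot\,]^0$ extends a matrix by zeros to order $p$ (Lauritzen, 1996, p. 145). Only the blocks $B_{C_j}$ enter (2), and we impose no zero pattern on $B^{-1}$.

Since $\operatorname{tr}(\Sigma_W^{-1}B_W)=\operatorname{tr}([\Sigma_W^{-1}]^0B)$, collecting the factors of (2) that involve $B$ gives
$$
f_{\mathcal G}(\Sigma\mid B)=m(B)\,w(\Sigma)\exp\{-\tfrac12\operatorname{tr}(KB)\},\qquad m(B)=\prod_{j=1}^k\frac{m_{C_j}(B)}{m_{S_j}(B)},\tag{4}
$$
where $w$ does not depend on $B$.

We shall never need the form of $w$. We use only that (4) integrates to one for every positive definite $B$, which is what makes (2) a definition. The Appendix checks that this fact needs nothing beyond the inverse Wishart density (1).

## 3. Decomposition of a hyper inverse Wishart matrix

For $i\in V$ and $s\in\mathrm{pa}(i)$, take mutually independent random variables
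$$
\psi_{ii}>0,\quad \psi_{ii}^2\sim\chi^2_{\delta+\nu_i},\qquad \psi_{is}\sim N(0,1),
$$
and form the row vectors $\psi_i=(\psi_{is})_{s\in\mathrm{fa}(i)}$. Let $U(B)$ be the $p\times p$ matrix whose $i$th row equals
$$
u_i=\psi_i\,Q_{\mathrm{fa}(i)}(B)\tag{5}
$$
on $\mathrm{fa}(i)$ and is zero elsewhere. It is upper triangular with positive diagonal.

**Theorem 1.** *Let $\mathcal G$ be a decomposable graph, numbered by any perfect vertex elimination scheme, let $\delta>0$ be real and let $B$ be positive definite. If $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,B)$, then the Cholesky factor $\Phi$ of $\Sigma^{-1}$ has the same distribution as $U(B)$.*

*In particular, for $B=I$ we have $\phi_{ii}^2\sim\chi^2_{\delta+\nu_i}$ for each $i$, and $\phi_{rs}\sim N(0,1)$ for each edge $(r,s)$ with $r<s$. These variables are mutually independent, and the other entries of $\Phi$ vanish almost surely.*

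*Proof.* Fix $i$ and write $F=\mathrm{fa}(i)$, $P=\mathrm{pa}(i)$ and $Q=Q_F(B)$. The density of $\psi_i$ is
$$
a_i\,\psi_{ii}^{\delta+\nu_i-1}\exp(-\tfrac12\psi_i\psi_i^{\mathrm T})\qquad(\psi_{ii}>0),
$$
where $a_i$ depends only on $\delta$ and $\nu_i$. Because $Q$ is upper triangular, $Q^{\mathrm T}Q=B_F^{-1}$ and $i$ is the first element of $F$, we have
$$
\psi_i\psi_i^{\mathrm T}=u_iB_Fu_i^{\mathrm T},\qquad u_{ii}=\psi_{ii}q_{ii},\qquad q_{ii}^2=(B_F^{-1})_{ii}=\frac{|B_P|}{|B_F|},\qquad |Q|=|B_F|^{-1/2}.
$$
The linear substitution (5) therefore introduces the constant
$$
q_{ii}^{-(\delta+\nu_i-1)}|Q|^{-1}=\frac{|B_F|^{(\delta+\nu_i)/2}}{|B_P|^{(\delta+\nu_i-1)/2}}=\frac{m_F(B)}{m_P(B)},
$$
and $u_i$ has density
$$
\frac{m_F(B)}{m_P(B)}\;a_i\,u_{ii}^{\delta+\nu_i-1}\exp(-\tfrac12u_iB_Fu_i^{\mathrm T})\qquad(u_{ii}>0).
$$

Now multiply over $i$. The ratios multiply to $m(B)$, by Lemma 1 with $g(W)=\log m_W(B)$, and the quadratic forms add up to $\operatorname{tr}(UBU^{\mathrm T})$, where $U=U(B)$. Thus the free entries of $U$ have density
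$$
m(B)\,\tilde w(U)\exp\{-\tfrac12\operatorname{tr}(U^{\mathrm T}UB)\},\tag{6}
$$
where neither $\tilde w$ nor the domain depends on $B$.

Let $\Theta$ be any symmetric matrix such that $B+\Theta$ is positive definite. Both (4) and (6) integrate to one when $B$ is replaced by $B+\Theta$, so
$$
E\bigl[\exp\{-\tfrac12\operatorname{tr}(K\Theta)\}\bigr]=\frac{m(B)}{m(B+\Theta)}=E\bigl[\exp\{-\tfrac12\operatorname{tr}(U^{\mathrm T}U\Theta)\}\bigr].
$$
Such $\Theta$ fill a neighbourhood of zero in the space of symmetric matrices. Two random vectors whose Laplace transforms are finite and equal near zero have the same law (Billingsley, 1995, §§ 29–30). Hence $K$ and $U^{\mathrm T}U$ have the same distribution, and so do their Cholesky factors $\Phi$ and $U$.

For $B=I$ we have $u_i=\psi_i$, which gives the second assertion. □

The case $B=I$ is Theorem 3 of Roverato (2000). When $\mathcal G$ is complete, the argument proves the classical Bartlett decomposition.

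## 4. Change of the matrix parameter

In (5) the parameter $B$ acts on each row through one triangular matrix. To change the parameter it is enough to exchange these matrices. Part (ii) below identifies the resulting map with that of Roverato (2000, Theorem 4).

**Theorem 2.** *Under the assumptions of Theorem 1, let $D$ be a positive definite $p\times p$ matrix. Let $\Upsilon$ be the matrix whose $i$th row is zero outside $\mathrm{fa}(i)$ and satisfies*
$$
\Upsilon_{i,\mathrm{fa}(i)}=\Phi_{i,\mathrm{fa}(i)}\,Q_{\mathrm{fa}(i)}(B)^{-1}Q_{\mathrm{fa}(i)}(D).\tag{7}
$$

(i) *The matrix $(\Upsilon^{\mathrm T}\Upsilon)^{-1}$ has distribution $\mathrm{HIW}_{\mathcal G}(\delta,D)$.*

(ii) *Suppose that the numbering lists $R_k$ first, then $R_{k-1}$, and so on, ending with $R_1=C_1$. Put $O^j=Q_{C_j}(B)^{-1}Q_{C_j}(D)$. Then $\Upsilon_{C_1C_1}=\Phi_{C_1C_1}O^1$ and, for $j=2,\ldots,k$,*
$$
\Upsilon_{R_jR_j}=\Phi_{R_jR_j}O^j_{R_jR_j},\qquad
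\Upsilon_{R_jS_j}=\Phi_{R_jR_j}O^j_{R_jS_j}+\Phi_{R_jS_j}O^j_{S_jS_j},
$$
*and all other entries of $\Upsilon$ are zero.*

The proof is in the Appendix. The distribution of the determinant (Roverato, 2000, Corollary 4) also follows at once.

**Corollary 1.** *Under the assumptions of Theorem 1, the variable $|\Sigma|^{-1}\prod_{j=1}^k(|B_{C_j}|/|B_{S_j}|)$ is distributed as a product of independent $\chi^2_{\delta+\nu_i}$ variables, $i=1,\ldots,p$.*

*Proof.* By Theorem 1, $|\Sigma|^{-1}$ is distributed as
$$
\prod_{i=1}^p u_{ii}^2=\prod_{i=1}^p\psi_{ii}^2\,\frac{|B_{\mathrm{pa}(i)}|}{|B_{\mathrm{fa}(i)}|}.
$$
Apply Lemma 1 with $g(W)=\log|B_W|$. □

## Appendix

### *Proofs*

We use an elementary property of triangular matrices. If $F$ is a final segment of the index set, then on upper triangular matrices the map $T\mapsto T_F$ preserves products and inverses. If $T$ is the Cholesky factor of $A^{-1}$, then $A=T^{-1}(T^{-1})^{\mathrm T}$, and the rows of $T^{-1}$ indexed by $F$ vanish outside $F$. Hence
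$$
A_F^{-1}=T_F^{\mathrm T}T_F.\tag{A1}
$$

*Proof of Theorem 2.* By (5), the map (7) sends $U(B)$ to $U(D)$. Theorem 1 with parameter $B$ shows that $\Upsilon$ is distributed as $U(D)$, and Theorem 1 with parameter $D$ then gives (i).

For (ii), let $i\in R_j$ and $s\in\mathrm{pa}(i)$, and let $C_l$ be the first clique containing both vertices. Then $l\geq j$, because $i\in R_j$. Both vertices lie in $C_1\cup\cdots\cup C_j$, so $l>j$ would place them in $S_l$ and hence in an earlier clique. Thus $l=j$, and $F=\mathrm{fa}(i)$ is the final segment $\{s\in C_j:s\geq i\}$ of $C_j$.

By (A1), the $F$ block of $Q_{C_j}(B)$ is $Q_F(B)$, and likewise for $D$. Therefore $O^j_F=Q_F(B)^{-1}Q_F(D)$. Since $\Phi$ and $O^j$ are upper triangular, (7) says that $\Upsilon_{i,C_j}=\Phi_{i,C_j}O^j$, the rest of the row being zero. Collecting the rows $i\in R_j$ and splitting the columns into $R_j$ and $S_j$ gives (ii). □

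*Proof that* (2) *integrates to one.* This is part of the construction of Dawid & Lauritzen (1993). We include a proof to show that it conceals no decomposition theorem.

For a complete graph, (2) is the probability density (1), so Theorem 1 holds for complete graphs with any numbering. Let $\Sigma_C\sim\mathrm{IW}(\delta,B_C)$, let $S$ be a nonempty subset of $C$, and number $S$ last. If $\Phi$ is the Cholesky factor of $\Sigma_C^{-1}$, then $\Phi_S$ is that of $\Sigma_S^{-1}$, by (A1). For $i\in S$, the row (5) is the same for the complete graph on $C$ as for the complete graph on $S$. Applying Theorem 1 to these two graphs gives $\Sigma_S\sim\mathrm{IW}(\delta,B_S)$.

It follows that, for almost every $\Sigma_{S_j}$, the ratio $f_{C_j}/f_{S_j}$ integrates to one over the entries of $\Sigma_{C_j}$ that have an index in $R_j$. This is immediate when $S_j$ is empty. Those entries occur in no earlier factor of (2) and in no earlier positivity constraint. Integrating successively for $j=k,k-1,\ldots,1$ gives total mass one. □
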